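# A Support Threshold for Extension Enumeration in Random Bipolar Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bipolar Assumption-Based Argumentation (ABA) is intractable in the worst case, yet backtracking solvers process large generated frameworks in seconds. We ask how much support it takes to make a typical framework easy. We consider frameworks with $n$ assumptions and on average $\lambda$ uniformly random rules per assumption, each rule being a support with fixed probability $p\in(0,1)$ and an attack otherwise. The threshold is $p^*\approx0.2032$, the root of $p=e^{-2(1-p)}$ in $(0,1)$.

If $p>p^*$, then at every density the preferred and set-stable extensions can be enumerated in polynomial time with high probability. If $p<p^*$, this remains true at densities bounded away from an explicit bounded interval. At each fixed density in the interior of that interval, resolution-based enumeration of preferred extensions takes exponential time with high probability, although the output has polynomial size. For set-stable extensions the same lower bound holds with probability bounded away from zero. In the easy regimes, we also determine the limiting number of preferred extensions and the asymptotic probability that a set-stable extension exists.

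## 1 Introduction

Bipolar argumentation models debates in which positions can support as well as attack one another. Bipolar ABA [5] expresses several readings of support in one formalism, so that a single solver can serve all of them.

Karamlou, Čyras and Toni [13] showed that, under the admissible, preferred and set-stable semantics, bipolar ABA has the worst-case complexity of abstract argumentation. They also gave backtracking algorithms for extension enumeration, which handled generated frameworks with over a thousand assumptions in less than 25 seconds. Worst-case analysis thus detects no effect of support, and it does not explain the experiments. This raises a question that, to our knowledge, has not been studied: *what share of the rules must be supports for random frameworks to be easy, however many rules there are?* Support has two opposite effects here. It lengthens the chains of dependence between assumptions, but it also enlarges closures, which makes them easier to attack.

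In this paper, we answer the question for uniformly random rules, with hardness measured by resolution. For a fixed share $p\in(0,1)$ of supports and $\lambda$ rules per assumption, the outcome is governed by the sign of
$$\Delta=\ln\lambda-p\lambda-1+2p .$$
When $\Delta$ is negative and bounded away from zero, a simple preprocessing step leaves a number of assumptions that is bounded in probability, and enumeration is easy. When $\lambda$ is fixed and $\Delta>0$, resolution needs exponentially many steps, with high probability, to show that the list of preferred extensions is complete. This bound covers backtracking over labellings with unit propagation, under any branching heuristic. Densities with $\Delta>0$ exist exactly when $p<p^*$. We do not treat the boundary $\Delta=0$.

Section 2 fixes the definitions. Section 3 contains the probabilistic results and the lower bound, and Section 4 gives the algorithm and deduces the threshold. Section 5 draws consequences for benchmarking. Sections 6 and 7 discuss related and future work.

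## 2 Background

### 2.1 Argumentation

We follow [3, 5, 13]. A *bipolar ABA framework* $F$ has a set $\mathcal A$ of $n$ assumptions. Here each $\alpha\in\mathcal A$ has its own contrary $\overline\alpha\notin\mathcal A$. We represent the rules by a signed digraph on $\mathcal A$:

- a *support* $\beta\leftarrow\alpha$ is a *positive arc* $\alpha\to\beta$;
- an *attack* $\overline\alpha\leftarrow\beta$ is a *negative arc* $\alpha\to\beta$, and $\beta$ is an *attacker* of $\alpha$.

Arcs point from an assumption to those on which its status depends. In particular, a negative arc points at the attacker. We write $F[S]$ for the framework induced on $S\subseteq\mathcal A$.

The *closure* $Cl(S)$ consists of the assumptions reachable from $S$ by zero or more positive arcs, and $S$ is *closed* if $S=Cl(S)$. A set $S$ *attacks* $T$ if $Cl(S)$ contains an attacker of a member of $T$. A set is *conflict-free* if it does not attack itself. A closed, conflict-free set $E$ is:

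1. *admissible* if it attacks every closed set that attacks it;
2. *preferred* if it is maximal among admissible sets;
3. *set-stable* if it attacks $Cl(\{\alpha\})$ for every $\alpha\notin E$.

Set-stable extensions are preferred. Let $att(\alpha)$ be the set of attackers of members of $Cl(\{\alpha\})$, and let $E^+=\{\alpha: att(\alpha)\cap E\ne\emptyset\}$. A set is *independent* if it spans no negative arc.

### 2.2 Random Frameworks

Throughout, $p\in(0,1)$ is fixed and $q=1-p$. In the random framework $\mathbb F(n,\lambda,p)$, each assumption independently receives a Poisson($\lambda$) number of outgoing arcs. Each arc has an independent uniform head, and is independently positive with probability $p$.

Equivalently, each of the $n^2$ possible supports occurs a Poisson($p\lambda/n$) number of times, and each possible attack a Poisson($q\lambda/n$) number of times, all independently. Repeated rules do not affect the semantics, but we count them when analysing the digraph. The density $\lambda>0$ may depend on $n$ unless we call it fixed. *With high probability* (whp) means with probability tending to 1 as $n\to\infty$.

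### 2.3 Elements of Complexity

An enumeration procedure must establish that it has missed nothing. We measure this effort with the following clauses over variables $in_\alpha$ and $out_\alpha$:

- (L1) $\neg in_\alpha\vee in_\beta$, for each positive arc $\alpha\to\beta$;
- (L2) $\neg in_\alpha\vee out_\beta$, for each negative arc $\alpha\to\beta$;
- (L3) $\neg in_\alpha\vee\neg out_\alpha$;
- (L4) $out_\alpha\vee\neg in_\beta$, for each $\beta\in att(\alpha)$;
- (L5) $\neg out_\alpha\vee\bigvee_{\beta\in att(\alpha)}in_\beta$;
- (L6) $in_\alpha\vee\bigvee_{\beta\in att(\alpha)}\neg out_\beta$;
- (L7) $in_\alpha\vee out_\alpha$.

The *blocking clause* of $E$ is $\bigvee_{\alpha\notin E}in_\alpha$. A *preferred certificate* is a resolution refutation of (L1)–(L6) together with the blocking clauses of all preferred extensions. A *set-stable certificate* is a refutation of (L1)–(L7) together with the blocking clauses of all set-stable extensions. The *size* of a refutation is its number of clauses.

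A *labelling search* branches on variables in any order and applies unit propagation to these clauses. It abandons a branch only when a clause is false, or when the assumptions not yet excluded lie inside a single extension. By the usual translation of search trees into resolution, a search with $t$ nodes yields a certificate of size $O(nt)$.

This formalises the scheme of [13, 19], with defence tested against closures. The label IN sets $in_\alpha$, the labels OUT and MUST_OUT set $out_\alpha$, and UNDEC sets $\neg in_\alpha$. Clause (L5) detects hopeless labellings, and (L6) detects assumptions that must be IN. Our lower bounds concern this scheme rather than any particular implementation.

We use three standard facts about resolution.

- Substituting constants or literals for variables does not increase the size needed for a refutation.
- If assuming the negation of a clause leads to a conflict by unit propagation over $N$ variables, then some subclause has a derivation of size $O(N)$.
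- (Ben-Sasson and Wigderson [2].) Suppose that a formula has $N$ variables and clauses with at most $w_0$ literals, and that each of its refutations contains a clause with at least $w\ge w_0$ literals. Then each of its refutations has size $\exp(\Omega((w-w_0)^2/N))$.

## 3 Complexity Results

Table 1 collects the results of this section and the next. In it, $Z$ denotes the unique solution in $(0,1/p)$ of
$$\ln Z+(1-2p)Z=\ln\lambda-p\lambda. \tag{1}$$

**Table 1.** Results for $\mathbb F(n,\lambda,p)$ with fixed $p\in(0,1)$.

| Regime | Preferred enumeration, whp | Number of preferred extensions | Probability of a set-stable extension |
|---|---|---|---|
| $\lambda$ fixed, $\Delta<0$ | polynomial time and certificates | $2^\xi$ in the limit, $\xi$ Poisson | $\sqrt{\frac{1-Z}{1+(1-2p)Z}}+o(1)$ |
| $\lambda$ fixed, $\Delta>0$ | certificates need size $e^{\Omega(n)}$ | at most $(n+1)^2$ in expectation | not determined |
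| $\lambda\to\infty$ | polynomial time and certificates | 1 whp | $1-(1-e^{-p\lambda})^n+o(1)$ |

After some prerequisites, we bound the part of the framework that preprocessing leaves undecided. We then count extensions, and finally prove the lower bound.

### 3.1 Prerequisite Results

The first two lemmas adapt familiar facts about abstract argumentation [6] and three-valued fixed points [8].

**Lemma 1.** *(a) A set $E$ is admissible iff it is closed, $E\cap E^+=\emptyset$, and every attacker of a member of $E$ lies in $E^+$. It is set-stable iff moreover $E\cup E^+=\mathcal A$.*

*(b) If $E$ is preferred, then $\alpha\in E$ iff $att(\alpha)\subseteq E^+$.*

*Proof.* (a) A closed set attacks $\{\alpha\}$ iff it contains $Cl(\{\beta\})$ for some attacker $\beta$ of $\alpha$. A closed set $E$ attacks $Cl(\{\beta\})$ iff $\beta\in E^+$. The claims now follow from the definitions.

(b) Necessity follows from (a). Conversely, suppose $att(\alpha)\subseteq E^+$. The set $E'=E\cup Cl(\{\alpha\})$ is closed, and all attackers of its members lie in $E^+$. If one such attacker $\beta$ lay in $E'$, then some $\gamma\in E$ would attack a member of $Cl(\{\beta\})\subseteq E'$, giving $\gamma\in E\cap E^+$. So $E'$ is admissible, and $E'=E$ by maximality. ∎

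Thus the models of (L1)–(L5) are the pairs $(E,E^+)$ with $E$ admissible. Preferred extensions also satisfy (L6), and (L7) selects the set-stable extensions.

A *labelling* is a pair $(I,O)$ of disjoint sets of assumptions. Under a labelling, an assumption passes:

- the *IN test* if all its positive arcs end in $I$ and all its negative arcs end in $O$;
- the *OUT test* if it has a positive arc into $O$ or a negative arc into $I$.

No assumption passes both tests, and passing is preserved when $I$ and $O$ grow. A labelling is *fixed* if $I$ and $O$ are exactly the sets passing the respective tests.

*Propagation* starts from $(\emptyset,\emptyset)$ and repeatedly replaces the labelling by the sets passing the tests. It ends in the least fixed labelling. Unless stated otherwise, $(I,O)$ now denotes this labelling, and $U=\mathcal A\setminus(I\cup O)$ is the *residue*.

**Lemma 2.** *(a) If $E$ is preferred, then $(E,E^+)$ is fixed. Hence $I\subseteq E\subseteq I\cup U$.*

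*(b) The set $I$ is closed and conflict-free, $att(\alpha)\subseteq O$ for $\alpha\in I$, and $O\subseteq I^+$. Each member of $U$ has an arc into $U$. Every arc leaving $U$ is positive and ends in $I$, or negative and ends in $O$.*

*(c) The preferred (set-stable) extensions of $F$ are the sets $I\cup E'$ with $E'$ preferred (set-stable) in $F[U]$.*

*Proof.* The set $att(\alpha)$ consists of the attackers of $\alpha$ together with the sets $att(\beta)$ for the positive arcs $\alpha\to\beta$. With Lemma 1(b), this gives (a).

In (b), conflict-freeness follows from (a), and $O\subseteq I^+$ follows by induction on the rounds of propagation. The other claims hold because $(I,O)$ is fixed.

By (b), for $E'\subseteq U$ we have $(I\cup E')^+=O\cup (E')^+$, with $(E')^+$ computed in $F[U]$. Lemma 1(a) shows that $I\cup E'$ is admissible (set-stable) in $F$ iff $E'$ is so in $F[U]$. Together with (a), this gives (c). ∎

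In dense frameworks propagation may fail to start, so we first discard the assumptions that defeat themselves. Let $C$ be the set of assumptions with conflict-free closure, and note that $C$ is closed. Let $(I^*,O^*)$ and $U^*$ be the result and the residue of propagation in $F[C]$.

For an independent set $T$, let $core(T)$ be its largest admissible subset. It is computed by repeatedly deleting, from the current set $T'$, a member that has a positive arc leaving $T'$ or an attacker outside $(T')^+$. By Lemma 1(a), no member of an admissible subset is ever deleted, and the final set is admissible.

**Lemma 3.** *(a) $U^*\subseteq U$.*

*(b) Every admissible set is contained in $core(I^*\cup S)$ for some independent $S\subseteq U^*$.*

*(c) $F$ has preferred and set-stable certificates of size $2^{|U^*|}n^{O(1)}$.*

*Proof.* We have $I\subseteq C$ by Lemma 2(b). Induction on the rounds gives $I\subseteq I^*$ and $O\cap C\subseteq O^*$, which proves (a).

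For $\alpha\notin C$, clauses (L1), (L3) and (L4) yield $\neg in_\alpha$. We next derive $\neg in_\alpha$ for $\alpha\in O^*$, in the order of propagation. If $\alpha$ entered $O^*$ through a positive arc, use (L1). If it entered through a negative arc to $\beta\in I^*$, then all members of $att(\beta)$ have already been excluded, and we use (L5) and (L2).

Now branch on $in_\alpha$ for all $\alpha\in U^*$, and let $S$ be the set of assumptions made true. If $S$ is not independent, (L3) and (L4) give a conflict. Otherwise $I^*\cup S$ is independent by Lemma 2(b). The deletions that compute $E=core(I^*\cup S)$ are unit propagations in (L1), (L2) and (L5), so we obtain $\neg in_\alpha$ for all $\alpha\notin E$. Only (L1)–(L5) have been used, which proves (b).

At this point the blocking clause of any preferred extension containing $E$ is false. For set-stable certificates, either $E$ is set-stable and its blocking clause is false, or (L5) and (L7) conflict at some $\alpha\notin E\cup E^+$. This proves (c). ∎

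We turn to random frameworks. The *profile* of a labelling $(I',O')$ is $(x,y)=(|I'|/n,\,1-|O'|/n)$, so that $0\le x\le y\le1$. Put
$$f(x,y)=e^{-p\lambda(1-x)-q\lambda y}.$$
Under a given labelling with profile $(x,y)$, each assumption independently passes the IN test with probability $f(x,y)$, and the OUT test with probability $1-f(y,x)$. The *defect* of a profile is $\max\{|x-f(x,y)|,\,|y-f(y,x)|\}$.

**Lemma 4.** *For every $\eta\ge0$, the expected number of fixed labellings with defect at least $\eta$ is at most $(n+1)^2e^{-2\eta^2n}$. In particular, the expected number of preferred extensions is at most $(n+1)^2$.*

*Proof.* The expected number of fixed labellings with part sizes $i$ and $j$ is
$$\frac{n!}{i!\,j!\,(n-i-j)!}\,f(x,y)^i\,(1-f(y,x))^j\,(f(y,x)-f(x,y))^{n-i-j}.$$
This is a multinomial probability. By Hoeffding's inequality, it is at most $e^{-2\eta^2n}$ when the defect is at least $\eta$. Sum over $i$ and $j$. The last claim follows from Lemma 2(a). ∎

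The next lemma locates the profiles of defect zero, and is the source of the threshold.

**Lemma 5.** *(a) If $\Delta<0$, then $Z<1$, and the only profile of defect zero is $(Z/\lambda,Z/\lambda)$.*

*(b) If $\Delta>0$, there is exactly one further profile of defect zero, $(X/\lambda,Y/\lambda)$. It satisfies $Xe^{-X}=Ye^{-Y}$ and $0<X<1<Z<Y<\lambda$. Moreover, the matrix*
$$M=\begin{pmatrix}pX&qX\\ qY&pY\end{pmatrix}$$
*has spectral radius less than 1, and $\tau:=pY+qX<1$.*

*Proof.* Let $(x,y)$ have defect zero. Then $x>0$, so $y<e^{-p\lambda(1-y)}\le1$. Hence $p\lambda(1-y)<-\ln y<(1-y)/y$, that is, $p\lambda y<1$.

Put $X=\lambda x$, $Y=\lambda y$ and $\kappa=\ln\lambda-p\lambda=\Delta+1-2p$. Note that $\kappa\le-\ln p-1$. The equations become
$$\ln X-pX+qY=\kappa=\ln Y-pY+qX,\qquad 0<X\le Y<1/p. \tag{2}$$
Conversely, a solution of (2) has $Y<\lambda$, because $\ln t-pt$ increases on $(0,1/p)$. It therefore gives a profile of defect zero.

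For $X=Y$, (2) reduces to (1). The left side of (1) increases on $(0,1/p)$ from $-\infty$ to a value above $\kappa$. So $Z$ exists and is unique, and $Z-1$ has the sign of $\Delta$.

For $X<Y$, subtracting the equations gives $Xe^{-X}=Ye^{-Y}$, so $X<1<Y$. With $u=Y-X$ we have $X=u/(e^u-1)$ and $Y=u/(1-e^{-u})$, and $Y$ increases with $u$. Regard $X$ as a function of $Y$. It remains to solve $h(Y)=\kappa$ on $(1,1/p)$, where $h(Y)=\ln Y-pY+qX$. The values at the endpoints are
$$h(1)=1-2p,\qquad h(1/p)>-\ln p-1\ge\kappa.$$
From $dX/dY=-X(Y-1)/(Y(1-X))$ we obtain
$$\begin{aligned}Y(1-X)\,h'(Y)&=(1-pY)(1-X)-qX(Y-1)\\&=(1-pX)(1-pY)-q^2XY\\&=(1-2p)(1-XY)-p(X+Y-2).\end{aligned}\tag{3}$$
With sums over even $j\ge4$, direct expansion gives
$$(\cosh u-1)(1-XY)=\sum_j\frac{u^j}{j!},\qquad(\cosh u-1)(X+Y-2)=\sum_j(j-2)\frac{u^j}{j!}.$$
So $XY<1$ and $X+Y>2$. The ratio $(X+Y-2)/(1-XY)$ is the mean of $j-2$ under weights proportional to $u^j/j!$. Its derivative with respect to $\ln u$ is a positive variance, so the ratio strictly increases. By (3), $h'$ has at most one zero, and it can only change sign from positive to negative.

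If $\Delta<0$, both endpoint values exceed $\kappa$, and there is no root. If $\Delta>0$, then $h(1)<\kappa<h(1/p)$. There is then exactly one root, and $h'>0$ at it.

At this root, the second line of (3) says that the characteristic polynomial of $M$ is positive at 1. The trace of $M$ is less than 2, so its Perron eigenvalue is less than 1. The first line of (3), with $Y-1>1-X$, gives $1-pY>qX$. Finally, comparing (1) with (2) and using $Z>1>X$ gives $\ln Z-pZ<\ln Y-pY$, so $Z<Y$. ∎

We also need the exact law of the residue. Propagation returns a given partition $(I,O,U)$ iff the following hold:

1. propagation in $F[I\cup O]$ returns $(I,O)$;
2. no arc leads from $I$ to $U$;
3. each member of $U$ has no positive arc into $O$, no negative arc into $I$, and some arc into $U$.

Indeed, under conditions 2 and 3 the two propagations agree in every round for as long as they stay inside $(I,O)$. The three conditions concern disjoint sets of arcs. If $Q(I,O)$ is the probability of the first, $u=|U|$, and $(x,y)$ is the profile, then the partition has probability
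$$Q(I,O)\,\bigl(e^{-\lambda x}f(y,x)\bigr)^u\,(1-e^{-\lambda u/n})^u. \tag{4}$$
Write $\mathbb R(N,\mu)$ for $\mathbb F(N,\mu,p)$ conditioned on every assumption having an outgoing arc. The same description shows that
$$\text{given }(I,O,U)\text{ with }u\ge1,\quad F[U]\text{ is distributed as }\mathbb R(u,\lambda u/n). \tag{5}$$

### 3.2 Size of the Residue

We treat high densities first. Call a set *small* if it has fewer than $n/4$ members, and *large* if it has more than $3n/4$.

**Lemma 6.** *There is $\lambda_0=\lambda_0(p)$ such that the following hold for $\lambda\ge\lambda_0$.*

*(a) With probability at least $1-2e^{-n}$, every independent set is small, every closed set is small or large, and $C$ is small.*

*(b) The expected number of small closed sets that have $t\ge1$ members and span at least $t$ arcs is at most $(e^2\lambda e^{-p\lambda/2})^t\le e^{-t}$.*

*(c) For $k\ge1$, $\Pr(|U^*|\ge k)\le2(e^2\lambda e^{-p\lambda/2})^k+2e^{-n}$.*

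*Proof.* (a) The first two properties fail with probability at most $2^ne^{-q\lambda n/16}$ and $2^ne^{-3p\lambda n/16}$, respectively. When they hold, the union of two small closed sets is small. Since $C$ is a union of closed independent sets, it is small.

(b) A Poisson($m$) variable is at least $t$ with probability at most $m^t/t!$. So the expectation is at most
$$\binom nt\frac{(\lambda t^2/n)^t}{t!}\,e^{-p\lambda t/2}\le(e^2\lambda e^{-p\lambda/2})^t.$$

(c) Let $T=Cl(U^*)\subseteq C$. Every member of $U^*$ is the tail of an arc into $U^*$, and every other member of $T$ is the head of a positive arc from $T$. So $T$ spans at least $|T|$ arcs. Apply (a) and (b). ∎

**Proposition 7.** *For every $\gamma>0$ there are $b,c>0$, depending only on $p$ and $\gamma$, such that*
$$\Pr(|U^*|\ge k)\le be^{-ck}$$
*for all $n$, all $k$, and all $\lambda$ with $\Delta\le-\gamma$. If $\lambda$ is also bounded, the same holds for $U$, with constants depending on the bound.*

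*Proof.* By Lemmas 3(a) and 6(c), it suffices to prove the statement about $U$. The permitted densities, together with $\lambda=0$, form a compact set.

Consider the continuous function $g(\lambda,x,y)=\lambda f(y,x)e^{1-\lambda x}$. At profiles of defect zero it equals $Ze^{1-Z}<1$ by Lemma 5(a), or 0 if $\lambda=0$. By compactness, there are $\eta>0$ and $r<1$ such that $g\le r$ whenever the defect is less than $\eta$.

For a given set $U$, the numbers $Q(I,O)$ sum to at most 1. Also $\binom nu(1-e^{-\lambda u/n})^u\le(e\lambda)^u$. By (4), the probability that $|U|=u$ and the defect is less than $\eta$ is at most $r^u$. Lemma 4 now gives
$$\Pr(|U|\ge k)\le \frac{r^k}{1-r}+(n+1)^2e^{-2\eta^2n}.$$
This suffices, because we may assume $k\le n$. ∎

### 3.3 Existence and Number of Extensions

**Proposition 8.** *Let $\lambda$ be fixed with $\Delta<0$. The number of preferred extensions converges in distribution to $2^\xi$, where $\xi$ is Poisson with mean*
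$$\ln\frac{1-pZ}{\sqrt{(1-Z)(1+(1-2p)Z)}}.$$
*The probability that a set-stable extension exists tends to $\sqrt{(1-Z)/(1+(1-2p)Z)}$.*

*Proof.* We use standard facts about mappings [9, Ch. II]. The tree function $T(s)=\sum_{k\ge1}k^{k-1}s^k/k!$ satisfies $T(Ze^{-Z})=Z$ for $Z<1$. The exponential generating function of mappings, with $t_k$ marking cycles of length $k$, is $\exp(\sum_kt_kT(s)^k/k)$. In particular, $\sum_uu^us^u/u!=1/(1-T(s))$.

*The size of $U$.* Put $w_u=(uZe^{-Z})^u/u!$. Let $\pi_{n,j}$ be the probability that the framework induced on $n-j$ given assumptions has empty residue. Fix $j$ and $u$. By Lemmas 4 and 5(a), the profile produced by propagation on $n-j-u$ assumptions converges in probability to $(Z/\lambda,Z/\lambda)$. So (4) shows that the framework on $n-j$ assumptions has a residue of size $u$ with probability $w_u\pi_{n,j+u}+o(1)$.

Pass to any subsequence along which $\pi_{n,j}\to a_j$ for all $j$. By the tail bound of Proposition 7, $\sum_uw_ua_{j+u}=1$ for all $j$. Write $1-T(Ze^{-Z}s)=\sum_jv_js^j$. This series is the reciprocal of $\sum_uw_us^u$, and both converge absolutely at $s=1$. Hence, for every $i$,
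$$a_i=\sum_{j,u}v_jw_ua_{i+j+u}=\sum_jv_j=1-Z.$$
It follows that $\Pr(|U|=u)\to(1-Z)w_u$.

*The cycles of $F[U]$.* By (5), for fixed $u$ the digraph $F[U]$ converges in distribution to a uniform mapping with independent signs. In the limit, the numbers of cycles of each length have probability generating function $(1-Z)\exp(\sum_kt_kZ^k/k)$. They are therefore independent Poisson variables with means $Z^k/k$.

*The extensions of a mapping.* A fixed labelling copies labels along positive arcs, and exchanges IN and OUT along negative arcs. On each component it is determined by the label of one cycle vertex. By Lemmas 1 and 2(a), there are three cases.

- The cycle has an odd number of negative arcs. Only the empty labelling is fixed. There is one preferred extension, and it is not set-stable.
- The cycle has no negative arc. Its vertices lie in every preferred extension. There is one preferred extension, and it is set-stable.
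- The cycle has a positive even number of negative arcs. There are two total fixed labellings. In each, a vertex is OUT iff the first negative arc reached from it ends at an IN vertex. Both give set-stable extensions, and these are the only preferred ones.

Let $\theta=2p-1$. A cycle of length $k$ is of the first kind with probability $(1-\theta^k)/2$, and of the third kind with probability $(1+\theta^k)/2-p^k$. Summing against $Z^k/k$ gives the Poisson means
$$\frac12\ln\frac{1-\theta Z}{1-Z}\qquad\text{and}\qquad\ln\frac{1-pZ}{\sqrt{(1-Z)(1-\theta Z)}}.$$
Lemma 2(c) completes the proof. ∎

**Proposition 9.** *Let $\lambda\to\infty$. Then whp there is exactly one preferred extension, and a set-stable extension exists with probability $1-(1-e^{-p\lambda})^n+o(1)$. If $p\lambda-\ln n\to\infty$, then whp only the empty set is admissible.*

*Proof.* Whp the properties in Lemma 6(a) hold, $U^*=\emptyset$, and every non-empty small closed set spans fewer arcs than it has members. Assume all this. Lemma 3(b) gives uniqueness.

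A closure $Cl(\{\alpha\})$ that spans a negative arc spans at least as many arcs as it has members. So $C$ consists exactly of the assumptions with small closure. The intersection of two large closed sets is closed and not small, hence large. So the intersection $D$ of all large closed sets is large.

Call an assumption a *sink* if it has no outgoing positive arc. A sink exists with probability $1-(1-e^{-p\lambda})^n$, which tends to 0 if $p\lambda-\ln n\to\infty$. If there is no sink, every non-empty closed set spans at least as many arcs as it has members. It is then large, and hence not conflict-free. So only $\emptyset$ is admissible, and $\emptyset$ is not set-stable.

Otherwise, let $\alpha$ be the first sink. Both $\alpha$ and $D$ depend only on the positive arcs. Counting rooted spanning trees, the expected number of assumptions with small closure is at most
$$\sum_{t\ge1}\binom ntt^{t-1}(\lambda/n)^{t-1}e^{-p\lambda t/2}\le\frac n\lambda\sum_{t\ge1}(e\lambda e^{-p\lambda/2})^t=o(n/\lambda).$$
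The negative arcs are independent of the positive ones. So the event that $\alpha$ exists and has an attacker with small closure has probability $o(1)$. The event that $\alpha$ exists, $D$ is large and $\alpha$ attacks no member of $D$ has probability at most $e^{-3q\lambda/4}$.

Outside these events, $\alpha\in I^*$ and $\mathcal A\setminus C\subseteq\{\alpha\}^+$. Since $O^*\subseteq(I^*)^+$ and $U^*=\emptyset$, the set $I^*$ is set-stable. ∎

### 3.4 Extension Enumeration

In this subsection $\lambda$ is fixed with $\Delta>0$, and $X,Y,M,\tau$ are as in Lemma 5(b). We first show that propagation stops early.

**Lemma 10.** *The profile of $(I,O)$ converges in probability to $(X/\lambda,Y/\lambda)$.*

*Proof.* Number the assumptions $1,\dots,n$. For $i+j\le n$, let $\varphi(i,j)$ be the pair of numbers of assumptions that pass the IN and OUT tests under the labelling $(\{1,\dots,i\},\{n-j+1,\dots,n\})$. The map $\varphi$ is monotone.

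We claim that the sequence of part sizes during propagation has the same law as the orbit of $(0,0)$ under $\varphi$. Fix non-decreasing pairs $s_0=(0,0),s_1,\dots,s_R$, and an increasing chain of labellings with these sizes. Classify each assumption by the first of the first $R$ labellings under which it passes a test, if any, and by which test it passes. The classes are independent and identically distributed, with a law depending only on the sizes.

Propagation follows the chain iff every assumption has the class prescribed by the chain. Summing over chains gives the multinomial probability that the class sizes are the increments $s_r-s_{r-1}$. This is also the probability that $\varphi(s_{r-1})=s_r$ for all $r$, which proves the claim.

In the coordinates $(x,1-y)$, the expectation of $\varphi/n$ is the map $(x,1-y)\mapsto(f(x,y),1-f(y,x))$. It fixes $a=(X/\lambda,1-Y/\lambda)$, and its Jacobian there is $M$. Let $v$ be a positive Perron eigenvector of $M$. For small $\eta>0$, the map sends $a+\eta v$ strictly below itself in both coordinates.

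By the law of large numbers, whp $\varphi(s)\le s$ for $s=\lfloor n(a+\eta v)\rfloor$. The orbit of $(0,0)$ then stays below $s$. Thus $|U|=\Omega(n)$ whp, which rules out the profile $(Z/\lambda,Z/\lambda)$. Lemmas 4 and 5(b) leave only the stated limit. ∎

By (5), we must therefore study $\mathbb R(N,\mu)$ with $N\to\infty$ and $\mu\to Y-X$. We assume this regime until Proposition 14. Since $e^{-(Y-X)}=X/Y$, the out-degree $d$ of a vertex satisfies
$$\mathbb E\,d\to Y,\qquad\Pr(d=1)\to X,\qquad\mathbb E\,[d(d-1)\cdots(d-j+1)]=\frac{\mu^j}{1-e^{-\mu}}\le(\mathbb E\,d)^j\quad(j\ge1).\tag{6}$$
Standard Poisson and binomial tail bounds show that whp all in-degrees and out-degrees are at most $\ln N$.

For an arc $a$ with head $\beta$, let $\ell(a)$ be $in_\beta$ if $a$ is positive, and $\neg in_\beta$ otherwise. The *gate formula* $\Gamma$ of a signed digraph has the following clauses for each vertex $\alpha$:

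- for each arc $a$ leaving $\alpha$, the *short clause* $\neg in_\alpha\vee\ell(a)$, which *uses* $a$;
- the *long clause* $in_\alpha\vee\bigvee_a\neg\ell(a)$, which *uses* all arcs $a$ leaving $\alpha$.

For $G\subseteq\Gamma$, let $H(G)$ be the set of arcs used by $G$. Call a directed cycle *rigid* if all its vertices have out-degree 1.

We now describe the arcs used by a minimal contradiction. Let $B$ be a set of vertices and $H$ a non-empty set of arcs. A vertex of $H$ is *inner* if it lies outside $B$ and has in-degree 1 and out-degree 1 in $H$. The other vertices of $H$ are *junctions*. We call $H$ a *$B$-pattern* if the following hold.

- (P1) Each vertex of $H$ outside $B$ has in-degree at least 1 and total degree at least 2 in $H$.
- (P2) No cycle of $H$ consists of inner vertices. Thus $H$ splits into *threads* $v_0\to\dots\to v_L$, whose ends are junctions and whose other vertices are inner.
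- (P3) Each thread admits bits $s_1,\dots,s_L$ such that, for $1\le i<L$, the arc $v_i\to v_{i+1}$ is positive iff $s_i=s_{i+1}$, and $s_i=0$ only if $v_i$ has out-degree 1 in the whole digraph.

**Lemma 11.** *Let $\rho$ assign values to the variables of $B$, and suppose that no rigid cycle avoids $B$. Let $G\subseteq\Gamma$ be inclusion-minimal with no model extending $\rho$. Then $H(G)$ is a $B$-pattern.*

*Proof.* Write $H=H(G)$. All assignments below extend $\rho$.

Suppose that a vertex $\alpha\notin B$ of $H$ has in-degree 0 in $H$. By minimality, we can satisfy the clauses of $G$ that belong to other vertices. Resetting $in_\alpha$ to the conjunction of $\ell(a)$ over its arcs in $H$ then satisfies all of $G$, a contradiction.

Next suppose that $\beta\notin B$ has a single incoming arc $a$ in $H$, with tail $\alpha\ne\beta$. Let $c\in G$ use $a$. Take a model of $G\setminus\{c\}$, which must falsify $c$, and flip $in_\beta$. Now $c$ is true. Any other clause using $a$ contains $in_\alpha$ with the opposite sign, and stays true. Therefore *the flip falsifies a clause of $G$ belonging to $\beta$*. In particular, $\beta$ has an outgoing arc in $H$. A loop already contributes degree 2, so (P1) holds.

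For (P3), take a thread with $L\ge2$ and a clause of $G$ belonging to $v_1$. It uses a single arc, so it is an implication $(in_{v_1}=s_1)\Rightarrow(in_{v_2}=s_2)$ that meets the conditions of (P3) for $i=1$. If $v_2$ is inner, the flip sets $in_{v_2}=s_2$ and falsifies a clause of $v_2$. That clause is therefore an implication with premise $in_{v_2}=s_2$. Continue along the thread.

Finally, the clauses of a cycle of inner vertices share no variable with $B$ or with the rest of $G$. By minimality, they form all of $G$. The cycle is not rigid, so some vertex $\alpha$ on it contributes only a short clause. Set $in_\alpha=0$, and go backwards round the cycle, giving each other vertex the value of the literal of its arc. This satisfies $G$, a contradiction. So (P2) holds. ∎

**Lemma 12.** *Let $S$ be a set of $O(\ln^2N)$ vertices, and let $\Sigma$ contain one unit clause for each member of $S$, both chosen independently of $\mathbb R(N,\mu)$. Whp, either some rigid cycle avoids $S$, or every refutation of $\Gamma\cup\Sigma$ has size $e^{\Omega(N)}$.*

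*Proof.* *Counting patterns.* Fix $\zeta>1$ such that $\zeta M$ has spectral radius less than 1, and give a pattern $H$ the weight $\zeta^{|H|}$. Members of $B$ that are not vertices of $H$ play no role, so we count pairs $(B,H)$ in which there are none.

Suppose that $H$ has $m\le N$ threads, and hence at most $2m$ junctions. Among the junctions outside $B$, let $k_1$ have in-degree at least 2, and let $k_2$ be the number of the others. By (P1), the others have in-degree 1 and out-degree at least 2. Thus $m\ge2k_1+k_2$ and $m\ge2k_2$, which give $k_1+k_2\le3m/4$. These junctions can be chosen in at most $(4eN/3m)^{3m/4}$ ways.

Given all the junctions, list the threads in order. For each thread, choose its ends, its length $L$, its $L-1$ inner vertices, its bits and its arcs. In the expected count:

- each arc has the required head with probability $1/N$;
- a junction starting $j$ threads contributes a factor of at most $(\mathbb E\,d)^j$, by (6);
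- an inner vertex $v_i$ contributes $M_{s_is_{i+1}}+o(1)$, by (P3) and (6), where the rows and columns of $M$ are indexed by 0 and 1.

The factors of distinct vertices multiply, by independence. Summing over bits and lengths gives a convergent geometric series in the matrix $\zeta(M+o(1))$. So each thread with given ends contributes at most $c_1/N$, for a constant $c_1$. For a given $B$, the expected total weight of patterns with $m$ threads is therefore at most
$$\Bigl(\frac{4eN}{3m}\Bigr)^{3m/4}\frac{(4m^2c_1/N)^m}{m!}\le\bigl(c_2(m/N)^{1/4}\bigr)^m$$
for a constant $c_2$.

Choose $0<\varepsilon<1/2$ with $c_2(2\varepsilon)^{1/4}\le1/2$. Then choose $0<\delta<1$ with $(e/\delta)^\delta<\zeta^\varepsilon$. We claim that whp there is no $B$-pattern of either of the following kinds:

1. $B\subseteq S$ and $|H|\le2\varepsilon N$;
2. $|B|\le\delta N$ and $\varepsilon N\le|H|\le2\varepsilon N$.

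Indeed, since $|B|\le2m$, the expected number of the first kind is at most
$$\sum_{1\le m\le\sqrt N}\bigl((|S|+1)^2c_2N^{-1/8}\bigr)^m+2^{|S|}\sum_{m>\sqrt N}2^{-m}=o(1).$$
The expected number of the second kind is at most $\zeta^{-\varepsilon N}(e/\delta)^{\delta N}\sum_{m\ge1}2^{-m}=o(1)$.

*From patterns to width.* Assume that these patterns are absent, that all out-degrees are at most $\ln N$, and that no rigid cycle avoids $S$. For a clause $D$ in a refutation, let $\nu(D)$ be the least value of $|H(G)|$ over all $G\subseteq\Gamma$ with $G\cup\Sigma\models D$.

The axioms have $\nu\le\ln N$, and the value at a resolvent is at most the sum of the values at its parents. By Lemma 11 and the absence of the first kind of pattern, the empty clause has $\nu>2\varepsilon N$. So the first clause $D$ with $\nu(D)\ge\varepsilon N$ has $\nu(D)\le2\varepsilon N$.

Let $B$ consist of $S$ and the vertices occurring in $D$. Since $\nu(D)>0$, some assignment $\rho$ to $B$ satisfies $\Sigma$ and falsifies $D$. By Lemma 11, an inclusion-minimal $G$ attaining $\nu(D)$ gives a $B$-pattern. Hence $|B|>\delta N$, and $D$ has at least $\delta N-|S|$ literals. The axioms have at most $1+\ln N$ literals, so the theorem of [2] gives the bound. ∎

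It remains to isolate rigid cycles and cycles of supports. Call an arc *tight* if it is positive or is the only arc leaving its tail. Tightness does not depend on heads, and by (6) the mean number of tight arcs per vertex tends to $\tau<1$.

Let $J$ be the set of vertices from which an infinite walk along tight arcs starts, and let $V$ be its complement. Arcs between $J$ and $V$, in either direction, are *crossing*. No arc from $V$ to $J$ is tight, so all such arcs are negative.

**Lemma 13.** *In $\mathbb R(N,\mu)$ the following hold.*

*(a) $\Pr(J=\emptyset)\ge1-\tau-o(1)$.*

*(b) Whp $|J|\le\ln N$, there are at most $2\ln^2N$ crossing arcs, and their ends in $V$ are distinct.*

*(c) Condition on $J$ and on all arcs with an end in $J$, and suppose that they satisfy (b). Then the digraph on $V$ is distributed as $\mathbb R(|V|,\mu|V|/N)$ conditioned on an event of probability at least $1-\tau-o(1)$.*

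*Proof.* (a) We show by induction on $N$ that $m$ arcs with given tails and independent uniform heads form no cycle with probability at least $1-m/N$. This is trivial if $m\ge N$ or $N=1$. Otherwise, delete a vertex with no outgoing arc, together with the arcs entering it. The remaining arcs have uniform heads among $N-1$ vertices, and their expected number is $m(N-1)/N$. Averaging the induction hypothesis proves the claim. Now apply it to the tight arcs and take expectations.

(b) Each member of $J$ starts a tight path on some number $k$ of distinct vertices, followed by a tight arc back into the path. So $\mathbb E|J|\le\sum_kk(\tau+o(1))^k=O(1)$. Markov's inequality and the degree bounds give the first two claims.

For the third claim, choose for each member of $J$ one tight arc into $J$. Suppose that two crossing arcs share an end in $V$, and follow the chosen arcs from their ends in $J$. If this visits $k$ vertices, we obtain one of $O(k^3)$ shapes with $k+1$ vertices and $k+2$ arcs, of which $k$ are tight and have distinct tails. The two other arcs affect at most two tails, whose factorial moments are bounded by (6). The expected number of such configurations is $N^{-1}\sum_kO(k^3)(\tau+o(1))^k=o(1)$.

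(c) The set $J$ is characterised by three properties: each of its members has a tight arc into it, no tight arc enters it from $V$, and the tight arcs inside $V$ form no cycle.

A vertex of $V$ has either no arc into $J$, or one negative arc into $J$ that must not be tight. In both cases it is conditioned to have an arc inside $V$. This gives $\mathbb R(|V|,\mu|V|/N)$, further conditioned only on the third property. An arc inside $V$ that is tight in the whole digraph is also tight in the digraph on $V$. So (a), applied to the latter, bounds the probability of the third property. ∎

**Proposition 14.** *Let $\lambda$ be fixed with $\Delta>0$. There is $c>0$ such that:*

*(a) whp, every preferred certificate of $\mathbb F(n,\lambda,p)$ has size at least $e^{cn}$;*

*(b) with probability at least $1-\tau-o(1)$, so does every set-stable certificate.*

*Proof.* By Lemma 10 and (5), we may apply Lemma 13 to $F[U]$. Whp this gives $U=J\cup V$ with $|V|=\Omega(n)$ and the properties in Lemma 13(b). Let $\Gamma$ be the gate formula of $F[V]$.

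*Unit clauses.* By Lemmas 2(a), 4 and 5(b), whp there are at most $n^3$ preferred extensions, each of size at most $(Z/\lambda+o(1))n$. Each contains $I$, whereas $|I\cup V|=(Y/\lambda+o(1))n$. Since $Z<Y$, each omits at least a fixed positive fraction of $V$.

Let $W$ consist of $\lceil\ln^2n\rceil$ independent uniform samples from $V$. Whp $W$ lies inside no preferred extension and contains no end of a crossing arc. Let $\Sigma$ consist of:

- $in_\alpha$, for each $\alpha\in W$;
- $\ell(a)$, for each arc $a$ from $J$ to $V$;
- $\neg in_\alpha$, for each $\alpha\in V$ with an arc into $J$.

These are $O(\ln^2n)$ unit clauses on distinct vertices, chosen without looking at the arcs inside $V$. A rigid cycle of $F[V]$ avoiding these vertices would be tight in $F[U]$, so there is none. Conditioning on an event of probability bounded away from zero preserves statements that hold whp. So Lemmas 12 and 13(c) show that whp every refutation of $\Gamma\cup\Sigma$ has size $e^{\Omega(n)}$.

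*Substitution.* Choose a preferred extension $E_J$ of $F[J]$. In a given certificate, substitute:

- $(in_\alpha,out_\alpha)=(1,0)$ for $\alpha\in I$, and $(0,1)$ for $\alpha\in O$;
- on $J$, the values given by $(E_J,E_J^+)$, computed in $F[J]$;
- $out_\alpha=\neg in_\alpha$ for $\alpha\in V$.

We check that each axiom either becomes true, or becomes a clause whose negation conflicts with $\Gamma\cup\Sigma$ by unit propagation.

A blocking clause contains $in_\alpha$ for some $\alpha\in W$, which is in $\Sigma$. All clauses (L1)–(L7) with $\alpha\in I\cup O$ become true by Lemma 2(b). Now let $\alpha\in U$.

Clause (L3) becomes true. Clauses (L1) and (L2) become true for arcs that leave $U$ or lie inside $J$. They become short clauses for arcs inside $V$. For crossing arcs, they become true or contain a literal of $\Sigma$.

For (L4), follow a path from $\alpha$ to $\beta$ consisting of positive arcs and then one negative arc. If it leaves $U$, then $\beta\in O$ and the clause is true. If it stays in $J$, the clause is true by the choice of $E_J$. Otherwise, assume the negation of the clause. The first vertex of the path in $V$ is either $\alpha$, which is then true, or the head of a crossing arc, whose value is set by $\Sigma$. No positive arc leads from $V$ to $J$, so short clauses propagate along the rest of the path. If $\beta\in V$, we obtain $\neg in_\beta$, a conflict. If $\beta\in J$, we contradict the unit clause of the preceding vertex.

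For $\alpha\in J$, clauses (L5) and (L6) contain the corresponding clauses of $F[J]$, and are true by Lemma 1. For $\alpha\in V$, both contain
$$in_\alpha\vee\bigvee_{\beta\in att(\alpha)\cap V}in_\beta.$$
Assume the negation of this clause. The positive arcs inside $V$ form no cycle. So the long clauses make all members of $Cl(\{\alpha\})\cap V$ true, in reverse topological order. This includes $\alpha$, which is a conflict.

Hence a preferred certificate of size $t$ gives a refutation of $\Gamma\cup\Sigma$ of size $O(nt)$, which proves (a). If $J=\emptyset$, the substitution also makes (L7) true, so the argument applies to set-stable certificates as well. Lemma 13(a) gives (b). ∎

Part (b) cannot be strengthened to hold whp. With probability tending to $1-\exp(-q\lambda e^{-\lambda})>0$, some assumption has a self-attack as its only outgoing arc. This gives a set-stable certificate of constant size.

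## 4 Algorithms

We now turn Lemma 3 into an enumeration procedure. It does not need to know $p$ or $\lambda$.

**Algorithm 1.** Enumerate_Extensions($F$)

1. Compute the set $C$ of assumptions with conflict-free closure.
2. Run propagation in $F[C]$, obtaining $I^*$ and $U^*$.
3. For each independent $S\subseteq U^*$, record $core(I^*\cup S)$.
4. Output the distinct maximal recorded sets as the preferred extensions.
5. Output those among them with $E\cup E^+=\mathcal A$ as the set-stable extensions.

There may be exponentially many admissible sets, so for these we ask for polynomial delay between outputs.

**Proposition 15.** *Algorithm 1 is correct on every framework and runs in time $4^{|U^*|}n^{O(1)}$. Let $\lambda=\lambda(n)$ satisfy $\limsup\Delta<0$. Then whp, in $\mathbb F(n,\lambda,p)$, the algorithm runs in polynomial time, both kinds of certificate exist with polynomial size, and the admissible sets can be enumerated with polynomial delay.*

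*Proof.* The recorded sets are admissible, and by Lemma 3(b) every admissible set lies inside one of them. So the maximal recorded sets are exactly the preferred extensions. Step 5 is correct by Lemma 1(a). At most $2^{|U^*|}$ sets are recorded, and comparing them pairwise gives the running time.

By Proposition 7, whp $|U^*|\le\log_2n$. This bounds the running time and, by Lemma 3(c), the size of the certificates.

To list the admissible sets, decide the assumptions one at a time. An admissible set containing $P$ and avoiding $P'$ exists iff $P\subseteq core(E\setminus P')$ for some preferred $E$. Whp this can be tested in polynomial time, so the search never enters a branch without a solution. ∎

We can now answer the question posed in the introduction.

**Corollary 16.** *Let $p^*\approx0.2032$ be the root of $p=e^{-2(1-p)}$ in $(0,1)$, and let $p\in(0,1)$ be fixed.*

*(a) If $p>p^*$, the conclusions of Proposition 15 hold for every sequence of densities $\lambda(n)$.*

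*(b) If $p<p^*$, the equation $\ln\lambda-p\lambda=1-2p$ has two roots $\lambda_-<\lambda_+$. The lower bounds of Proposition 14 hold for every fixed $\lambda\in(\lambda_-,\lambda_+)$. The conclusions of Proposition 15 hold whenever $\lambda(n)$ stays bounded away from $[\lambda_-,\lambda_+]$.*

*Proof.* As a function of $\lambda$, $\Delta$ is strictly concave and tends to $-\infty$ at 0 and at infinity. Its maximum, attained at $\lambda=1/p$, is $-\ln p-2+2p$. This expression is strictly convex in $p$, tends to $+\infty$ as $p\to0$, and vanishes with positive slope at $p=1$. It is therefore positive on $(0,p^*)$ and negative on $(p^*,1)$. ∎

## 5 Implications for Evaluation

The hard interval is about $(3.01,23.6)$ for $p=0.1$, and about $(4.34,5.72)$ for $p=0.2$. It shrinks to the point $1/p^*\approx4.92$ as $p$ increases to $p^*$. If a generator chooses uniformly among all possible rules, then $p=1/2$, and its frameworks are easy whp at every density. A uniform generator intended to test search should instead take $p<p^*$ and a density inside the interval.

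The largest framework evaluated in [13] has 1202 assumptions and 174,365 rules, or about 145 rules per assumption. In our model, non-empty admissible sets disappear once $p\lambda$ passes $\ln n$. For these figures, that corresponds to a support share of about 5%. This suggests that such benchmarks involve little search. It is only a suggestion, since the generator of [13] restricts the rule heads, our results are asymptotic, and we have not examined those instances.

## 6 Related Work

Karamlou et al. [13] classified the worst-case complexity of bipolar ABA. Their hardness results for enumeration build on those of Kröll et al. [15] for abstract argumentation, where Gaspers and Li [11] give exponential worst-case algorithms. Lehtonen et al. [16] study larger fragments of non-flat ABA and evaluate solvers on generated instances. These works do not analyse the typical complexity of a random model.

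Random models without support have received more attention. Fernandez de la Vega [7] studied kernels of dense random digraphs, and Gao [10] proved an existence threshold for random abstract frameworks. Wang et al. [21] computed the limiting expected number of answer sets of sparse negative two-literal programs. Namasivayam and Truszczyński [18] studied random two-literal programs, and found experimentally that purely negative ones provide hard instances. Corollary 16 gives a rigorous counterpart of that observation for bipolar ABA, by determining how much support the hard region can tolerate.

Setting $p=0$ in $\Delta=0$ gives $\lambda=e$. This is the transition found by Karp and Sipser [14], which Holroyd and Martin [12] analyse for games on Poisson trees. Without support, the undecided phase contains all densities above $e$. The second transition at $\lambda_+$ and the constant $p^*$ are effects of support.

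Our residue is an analogue of the unfrozen part of a random Boolean network; see Correale et al. [4]. Marcus et al. [17] obtain the distribution of the number of fixed points in the frozen phase from Poisson counts of cycles. Proposition 8 rests on the same picture. It additionally separates cycles of supports, which have two Boolean fixed points but only one preferred extension.

The lower bound uses the width method of Ben-Sasson and Wigderson [2]. The idea that a subcritical system of binary implications does not shorten refutations is due to Achlioptas et al. [1]. The relabelling in Lemma 10 is a two-label version of a device from the theory of chain-binomial epidemics [20].

## 7 Conclusions and Future Work

Support leaves the worst-case complexity of bipolar ABA unchanged under the semantics considered here, but it governs the behaviour of uniformly random frameworks. Above a support share of $p^*\approx20.32\%$, enumeration is easy whp at every density. Below that share, resolution-based enumeration of preferred extensions is whp exponential at each fixed density in a bounded open interval, and enumeration becomes easy again beyond it.

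Several questions remain open. We have not analysed the boundary $\Delta=0$, or determined the probability that a set-stable extension exists inside the hard interval. Our lower bounds also leave room for efficient methods that resolution cannot simulate. Finally, it would be interesting to know whether rules with several premises give rise to a similar threshold.
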